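# Instance-Optimal Channel Scheduling for Federated Learning in Non-Stationary Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning, $M$ clients upload updates over $N$ channels whose states are unknown and may be set by a jammer. Schedulers for this setting usually minimize a surrogate such as the age of information (AoI), and how close they come to the best possible training performance has been unknown. This paper determines that performance for every individual channel sequence, for smooth non-convex losses and arbitrarily heterogeneous data. We define the *learning capacity* $\mathcal C$ of a sequence of upload counts. No protocol brings the squared gradient norm below order $L\Delta/\mathcal C$, where $L$ is the smoothness and $\Delta$ the initial gap. This holds even with full channel state information (CSI), arbitrary messages and any number of local steps. One protocol without CSI matches the bound within a factor $O(\log^{3/2}M)$ when $N=O(M)$. For larger $N$, an extra factor $N/M$ is unavoidable against an unrestricted oracle. It disappears, after a burn-in, against every oracle whose channel set is piecewise constant. Finally, we find the optimal rate of every deterministic scheduler within a factor $O(\log M)$, and show that a scheduler with zero AoI regret can be slower than optimal by a factor of nearly $\sqrt M$.

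## I. Introduction

Federated learning (FL) trains a shared model on data that stays with the clients [2]. Over a wireless uplink, fading and jamming erase uploads, so the server works with incomplete and stale information. It must decide which channels to use, which client gets each channel, and how to aggregate what arrives.

One line of work measures staleness by AoI and treats channel selection as a multi-armed bandit (MAB) problem. AoI regret has been bounded for stationary channels [3], [4], for abruptly changing channels [5], and recently for drifting channels [6]. Li et al. [1], whose model is our starting point, ask for the schedule that best trains the model over unknown non-stationary channels. They give a convergence bound involving AoI, with a residual that does not vanish, and then minimize AoI regret in place of the training objective. This leaves open both the optimal training performance and the loss caused by the substitution.

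A second line of work takes participation as given. Convergence guarantees under irregular availability appear in [7], [8]. For a constant number of sampled clients per round, optimal non-convex rates come from variance reduction [9], [10], with lower bounds under mean-square smoothness in [9], [11] and federated versions in [12]. We also recall a 2026 preprint on "dense weak hiding" that extends the finite-sum lower bound to individually smooth components by spreading each hidden direction over many components. We claim no priority for that idea or for the case of one upload per round. Closest in spirit is Tyurin [13], who finds tight complexities for stochastic optimization under arbitrary computation speeds. To our knowledge, none of these works gives the optimal rate for an arbitrary sequence of uploads, or combines it with learning the channels.

This paper treats the training problem directly. Its contributions are as follows.

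- **The optimal rate on every channel sequence.** The best achievable squared gradient norm is $L\Delta/\mathcal C$, within a factor $O(\log^{3/2}M)$ (Theorems 1 and 2). No bound on gradients or on client dissimilarity is assumed.
- **The price of unknown channels.** Against an oracle that knows all channel states, the price is $N/M$ up to logarithms (Theorems 3 and 4). Against a piecewise-constant oracle it is only $O(\log^{3/2}M)$ after a burn-in (Theorem 5). One scheduler achieves both, against an adaptive jammer and without knowing the number of breakpoints.
- **The role of AoI.** For each fixed participation pattern, an explicit function of the ages gives the optimal rate within $O(\log M)$ (Theorem 6). Random matching can beat every deterministic scheduler by a factor of nearly $\sqrt M$ while having larger AoI.

Several tools are borrowed. The aggregation rule is a form of nested, or tree-based, variance reduction [14], [15], with a SAGA table [16]. The comparison of its phases with an optimal partition follows the idea of universal restart sequences [17]. The scheduler combines online greedy selection [18] with fixed share [19]. The lower bound uses the gated chains and random rotations of [20], [21]. All proofs are given in full.

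Section II describes the model and Section III establishes the optimal rate. Section IV treats channel scheduling, and Section V treats matching and AoI. Section VI gives examples and Section VII concludes.

## II. System Model

Throughout, $N\ge M\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### A. Procedure of Federated Learning

Client $i\in\{1,\dots,M\}$ holds a loss $F_i:\mathbb R^d\to\mathbb R$. The global loss is $F=\frac1M\sum_iF_i$, and the initial model is $w_0=0$. A *protocol* is any randomized procedure whose rounds $t=0,1,\dots,T$ have the following form.

- **(Step 1: Broadcast)** The server sends an arbitrary message to all clients over a reliable downlink.
- **(Step 2: Local computation)** Each client $i$ evaluates $(F_i,\nabla F_i)$ at up to $Q$ adaptively chosen points. This is its only access to $F_i$.
- **(Step 3: Upload)** Each client sends an arbitrary message. The server receives the messages of a set $S_t$ of clients.
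- **(Step 4: Aggregation)** The server updates its state. After round $T$ it outputs a model $\hat w$.

Round $0$ is an initialization in which all clients are heard. Our lower bounds allow any finite $Q$. Our algorithms use $Q\le2$ and upload one vector per round.

As in [1], the AoI is $a_i(t)=1$ if $i\in S_t$, and $a_i(t)=a_i(t-1)+1$ otherwise.

### B. Non-Stationary Wireless Network

In round $t\ge1$, channel $k\in\mathcal N=\{1,\dots,N\}$ is Good if $x_t(k)=1$ and Bad if $x_t(k)=0$. The server selects a set $A_t$ of $M$ channels and matches the clients to them bijectively. The clients on Good channels form $S_t$, so the number of uploads is

$$b_t=|S_t|=\sum_{k\in A_t}x_t(k).$$

We call $b=(b_1,\dots,b_T)$ the *profile*. A server without CSI observes only the states of the channels in $A_t$, after using them.

No statistical assumption is made. In our upper bounds, a jammer may choose $x_t$ from the whole history through round $t-1$. It does not see the server's random choices for round $t$.

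## III. Problem Formulation and Convergence Analysis

### A. Problem Formulation

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Initial gap).** $F(w_0)-\inf F\le\Delta$.

Global minimization is intractable under these assumptions, so we use the standard non-convex criterion

$$\mathcal E=\|\nabla F(\hat w)\|^2.$$

The problem is to minimize $\mathcal E$ jointly over channel selection, matching and aggregation.

An *oracle schedule* is any sequence $A^*_1,\dots,A^*_T$ of sets of $M$ channels, chosen with knowledge of all channel states. Its profile is $b_t^*=\sum_{k\in A_t^*}x_t(k)$.

### B. Convergence Analysis

A *partition* is a sequence of integer cuts $0=t_0<t_1<\dots<t_n=T+1$. The *interior* of its $k$th interval consists of the rounds strictly between $t_{k-1}$ and $t_k$. Let $B_k$ be the sum of $b_t$ over that interior. The **learning capacity** of $b$ is

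$$\mathcal C(b)=\min_{\text{partitions}}\ \sum_{k=1}^n\gamma(B_k),\qquad \gamma(B)=\sqrt{1+B}+\frac{B}{\sqrt M}.\tag{1}$$

It is a shortest-path length, and $1\le\mathcal C(b)\le T+1$.

**Theorem 1.** *Fix $L,\Delta>0$, $Q$, and $b\in\{0,\dots,M\}^T$. There is a dimension $d$ with the following property. Take any protocol that receives at most $b_t$ uploads in round $t$, even from clients of the server's choice. Then some losses satisfying Assumptions 1 and 2 give, with probability at least $0.99$,*

$$\mathcal E\ge c\,\frac{L\Delta}{\mathcal C(b)}.$$

*Proof:* See Appendix A.

**Remark 1.** With $b_t=\min\{M,\sum_kx_t(k)\}$, the theorem covers every protocol on the channel sequence $x$, including those that know $x$ in advance.

To attain the bound, let $R=2^K$ be the least power of two with $R^2\ge M$, so that $R<2\sqrt M$. Set

$$r_j=\gcd(j,R),\qquad \eta=\frac1{L\sqrt{2(K+8)}}.$$

Training proceeds in phases, and phase $j$ lasts until $r_j^2$ uploads have arrived.

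> **Algorithm 1: Nested aggregation with random matching**
>
> In round $0$, collect $y_i=\nabla F_i(w_0)$ and set $v_0=\nabla F(w_0)$. In phase $j=1,2,\dots$:
>
> 1. Broadcast $w_j=w_{j-1}-\eta v_{j-1}$.
> 2. Client $i$ prepares $\delta_i=\nabla F_i(w_j)-\nabla F_i(w_{j-r_j})$ if $r_j<R$, and $\delta_i=\nabla F_i(w_j)-y_i$ if $r_j=R$.
> 3. In each round, select $A_t$ and then draw a fresh uniformly random matching. Accept successful uploads in order of channel index until $r_j^2$ have been accepted in this phase. A client may be accepted in several rounds. Let $\hat\delta$ be the average of the accepted vectors.
> 4. If $r_j<R$, set $v_j=v_{j-r_j}+\hat\delta$. Otherwise set $v_j=\frac1M\sum_iy_i+\hat\delta$, and then replace $y_i$ by $\nabla F_i(w_j)$ for each accepted client.
>
> Let $J$ be the phase containing round $T$. Output $\hat w$ uniformly from $w_0,\dots,w_{J-1}$.

**Lemma 1.** *For every jammer and every rule for selecting $A_t$, Algorithm 1 satisfies $\mathbb E[J\mathcal E]\le2\Delta/\eta$. Hence, with probability at least $0.92$,*

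$$\mathcal E\le C\,\frac{L\Delta\sqrt{\log M}}{J}.\tag{2}$$

*Proof:* See Appendix B.

### C. Problem Transformation

By (2), the scheduler should complete many phases. For a round $t$ in phase $j$ and a channel set $A$, define the reward

$$\Phi_t(A)=\frac1{r_j}\min\Big\{\sum_{k\in A}x_t(k),\ r_j^2\Big\}.$$

Also put $\Sigma=\sum_{j\le J}r_j$. At most $J/2^k$ indices $j\le J$ are divisible by $2^k$, so

$$\Sigma\le(K+1)J.\tag{3}$$

**Lemma 2.** *On every run, and for every oracle schedule,*

$$\sum_{t=1}^T\Phi_t(A_t)\le2\Sigma,\qquad \mathcal C(b^*)\le3\Sigma+3\sum_{t=1}^T\Phi_t(A_t^*).$$

*Proof:* The rounds of phase $j$ before its last round deliver fewer than $r_j^2$ uploads, so their total reward is at most $r_j$. The last round earns at most $r_j$. This proves the first inequality.

For the second, regard $T+1$ as the end of phase $J$, and cut at the end of every phase. Inside phase $j$, also cut whenever the oracle's uploads since the previous cut reach $r_j^2$. Every interval in phase $j$ then has at most $r_j^2-1$ interior uploads. It therefore costs at most $r_j+r_j^2/\sqrt M\le3r_j$ in (1).

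On each of these intervals except the last of the phase, the rewards $\Phi_t(A_t^*)$ sum to at least $r_j$, counting the closing round. Summing over intervals proves the claim. ∎

**Theorem 2.** *For every jammer and every selection rule, let $b$ be the realized profile of Algorithm 1. With probability at least $0.92$,*

$$\mathcal E\le C\log^{3/2}M\cdot\frac{L\Delta}{\mathcal C(b)}.$$

*Proof:* Lemma 2 with $A_t^*=A_t$ gives $\mathcal C(b)\le9\Sigma$. Apply (3) and (2). ∎

Thus $L\Delta/\mathcal C(b^*)$ is the best performance possible under an oracle schedule, within a factor $O(\log^{3/2}M)$. It remains to approach this benchmark without CSI.

## IV. Channel Scheduling in Non-Stationary Environments

### A. Extremely Non-Stationary Channels

Here the oracle may change its channels in every round. We begin with the loss that no scheduler can avoid.

**Theorem 3.** *Let $T\ge N$, fix $Q$, and let $d$ be sufficiently large. For every protocol without CSI, there are a channel sequence, an oracle schedule and losses satisfying Assumptions 1 and 2 such that, with probability at least $0.89$,*

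$$\mathcal E\ge c\,\frac NM\cdot\frac{L\Delta}{\mathcal C(b^*)}.$$

*Proof:* In each round, independently make one uniformly random channel Good. The oracle obtains $b^*_t=1$. Since $\gamma(n-1)\ge n/\sqrt M$, we have $\mathcal C(b^*)\ge T/\sqrt M$.

The protocol receives $TM/N$ uploads in expectation. With probability at least $0.9$, it receives at most $n=\lfloor10TM/N\rfloor$.

Now let the server simulate the channels, merge each empty round into the next round, and stop before an $(n+1)$st upload. This gives a protocol with $n$ rounds, at most one upload per round, and query budget $QT$. Its profile has capacity at most $\gamma(n)\le CT\sqrt M/N$. Theorem 1 gives $\mathcal E\ge cL\Delta N/(T\sqrt M)$ with probability at least $0.99$.

The two protocols agree with probability at least $0.9$. Averaging over channel sequences finishes the proof. ∎

The following scheduler serves both environments. Let $m=\lfloor M/2\rfloor$, $\pi=m/N$ and $\alpha=1/(T+1)$.

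> **Algorithm 2: Greedy multiplicative channel selection**
>
> Start with uniform distributions $p_{1,1},\dots,p_{1,m}$ on $\mathcal N$. In round $t$:
>
> 1. Independently draw $k_{t,u}\sim p_{t,u}$ for $u=1,\dots,m$, and a uniformly random set $O_t$ of $m$ channels. Write $P_{t,u}=\{k_{t,1},\dots,k_{t,u}\}$ and $P_{t,0}=\emptyset$.
> 2. Use any set $A_t\supseteq P_{t,m}\cup O_t$ of $M$ channels.
> 3. Define
> $$\rho_{t,u}(k)=\Phi_t(P_{t,u-1}\cup\{k\})-\Phi_t(P_{t,u-1}),\qquad \hat\rho_{t,u}(k)=\rho_{t,u}(k)\mathbf 1\{k\in O_t\}.$$
> The values $\hat\rho_{t,u}(k)\in[0,1]$ are computable from the observed states.
> 4. Update
> $$p_{t+1,u}(k)=(1-\alpha)\frac{p_{t,u}(k)(1+\hat\rho_{t,u}(k))}{1+\langle p_{t,u},\hat\rho_{t,u}\rangle}+\frac\alpha N.$$

Let $\mathbb E_t$ denote expectation given $x_t$ and the history through round $t-1$.

**Lemma 3.** *Let $V_t\in[0,a]$ be determined by the end of round $t$. On any fixed interval of rounds, each of the following fails with probability at most $e^{-\ell}$:*

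$$\sum V_t\le2\sum\mathbb E_tV_t+a\ell,\qquad \sum\mathbb E_tV_t\le2\sum V_t+2a\ell.$$

*Proof:* On $[0,1]$ we have $e^v\le1+2v$ and $e^{-v}\le1-v/2$. Hence both $\exp\big(\sum(V_t-2\mathbb E_tV_t)/a\big)$ and $\exp\big(\sum(\tfrac12\mathbb E_tV_t-V_t)/a\big)$ have expectation at most one. Apply Markov's inequality. ∎

**Theorem 4.** *Run Algorithms 1 and 2 against any jammer. With probability at least $0.9$, simultaneously for all oracle schedules,*

$$\mathcal E\le C\,\frac NM\log^{3/2}M\cdot\frac{L\Delta}{\mathcal C(b^*)}.$$

*Proof:* In a round of phase $j$, mark $\min\{\sum_kx_t(k),r_j^2\}$ Good channels. Each lies in $O_t$ with probability $\pi$, so $\mathbb E_t\Phi_t(O_t)\ge\pi\Phi_t(\mathcal N)$.

For each $k=0,\dots,K$, apply the second bound of Lemma 3 to $\Phi_t(O_t)\mathbf 1\{r_j\le2^k\}$, with $a=2^k$ and $\ell=\ln(100(K+1))$. With probability at least $0.99$, all these bounds hold. Use the one with $2^k=\max_{j\le J}r_j\le J$. Since $O_t\subseteq A_t$, Lemma 2 gives

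$$\pi\sum_t\Phi_t(\mathcal N)\le4\Sigma+2J\ell.$$

Now $\Phi_t(A_t^*)\le\Phi_t(\mathcal N)$ and $\pi\ge M/(3N)$. Lemma 2 and (3) yield $\mathcal C(b^*)\le C(N/M)J\log M$. Combine this with (2). ∎

**Remark 2.** When $N=O(M)$, knowing the entire channel sequence in advance improves the worst-case error by at most a factor $O(\log^{3/2}M)$. This holds separately for every channel sequence.

### B. Piecewise-Stationary Channels

An oracle schedule has $\Upsilon$ *segments* if it is constant on each of $\Upsilon$ consecutive intervals covering $\{1,\dots,T\}$. For piecewise-stationary channels, one example is the oracle that uses the best $M$ channels between successive breakpoints. The next result restricts only the oracle, so the channels may still be adversarial.

**Theorem 5.** *Run Algorithms 1 and 2 against any jammer. With probability at least $0.9$,*

$$\mathcal E\le C\log^{3/2}M\cdot\frac{L\Delta}{\mathcal C(b^*)}$$

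*holds simultaneously for all $\Upsilon$ and all oracle schedules with $\Upsilon$ segments that satisfy*

$$\mathcal C(b^*)\ge258\,\Upsilon N\ln(200NT^2).\tag{4}$$

*Proof:* See Appendix C.

**Remark 3.** Apart from the polylogarithmic factor, learning the channels costs $O(N\log(NT))$ units of capacity per segment. No term of order $\sqrt T$ appears, and no change detector is needed.

## V. Channel Matching and the Role of AoI

Suppose the scheduler is a deterministic function of channel states, acknowledgments and ages, such as oldest-first matching with fixed tie-breaking. The channel sequence then fixes the whole pattern $S=(S_1,\dots,S_T)$.

Let $\mathcal Z(s,t)$ be the set of clients silent in all rounds strictly between $s$ and $t$. Equivalently, $\mathcal Z(s,t)=\{i:a_i(t-1)\ge t-s\}$. With $M/0=\infty$, define

$$\mathcal D(S)=\min_{\text{partitions}}\ \sum_{k=1}^n\frac{M}{|\mathcal Z(t_{k-1},t_k)|}.$$

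Write $H_M=\sum_{n\le M}1/n$, and let $\bar a$ be the average of $a_i(t)$ over all clients and all $0\le t\le T$.

**Theorem 6.** *Fix any participation pattern $S$.*

1. *For every $Q$, every sufficiently large $d$ and every protocol with pattern $S$, some losses satisfying Assumptions 1 and 2 give $\mathcal E\ge cL\Delta/\mathcal D(S)$ with probability at least $0.99$.*
2. *For each $\epsilon>0$, a deterministic protocol with no advance knowledge of $S$ achieves $\mathcal E\le\epsilon^2$ whenever $\mathcal D(S)\ge12H_ML\Delta/\epsilon^2$.*
3. *We have*
$$\frac{T+1}{2\bar a}\le\mathcal D(S)\le2+\frac4M\sum_{t=1}^T|S_t|.$$

*Proof:* Part 1 is proved in Appendix A.

For part 2 we use aggregated stale gradients [22], [7] with a step length adapted to the pattern. Let $D_0=0$ and

$$D_t=\min_{0\le s<t}\{D_s+M/|\mathcal Z(s,t)|\},$$

so that $D_{T+1}=\mathcal D(S)$. The increment $\theta_t=D_{t+1}-D_t$ is known after round $t$. It is nonnegative because $\mathcal Z(s,t)$ shrinks as $t$ grows, and it is at most one by the choice $s=t$.

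In round $t$, the clients upload their gradients at the current model $w_t$. Let $\tau_i\le t$ be the last round in which client $i$ was heard. With $h=\epsilon/(6LH_M)$ and $0/\|0\|=0$, set

$$v_t=\frac1M\sum_i\nabla F_i(w_{\tau_i}),\qquad w_{t+1}=w_t-h\theta_t\frac{v_t}{\|v_t\|}.$$

Order the clients by increasing $\tau_i$. If the $n$th client has $\tau_i<t$, then $|\mathcal Z(\tau_i,t)|\ge n$. Hence $\|w_t-w_{\tau_i}\|\le h(D_t-D_{\tau_i})\le hM/n$. It follows that $\|v_t-\nabla F(w_t)\|\le LhH_M$, and smoothness gives

$$F(w_{t+1})\le F(w_t)-h\theta_t\big(\|v_t\|-LhH_M-Lh/2\big).$$

Sum over $0\le t\le T$ and output the $w_t$ with the smallest $\|v_t\|$. Then

$$\|\nabla F(\hat w)\|\le\frac{\Delta}{h\mathcal D(S)}+3LhH_M\le\epsilon.$$

For part 3, take an optimal partition, with lengths $n_k=t_k-t_{k-1}$ and silent fractions $u_k=|\mathcal Z(t_{k-1},t_k)|/M$. A silent client accumulates age at least $n_k^2/2$ over rounds $t_{k-1},\dots,t_k-1$. By Cauchy–Schwarz,

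$$(T+1)^2\le\Big(\sum_k\frac1{u_k}\Big)\Big(\sum_ku_kn_k^2\Big)\le\mathcal D(S)\cdot2(T+1)\bar a.$$

For the upper bound, cut whenever the uploads since the previous cut exceed $M/2$. This creates at most $1+2\sum_t|S_t|/M$ intervals, each of cost at most $2$. ∎

**Remark 4.** Parts 2 and 3 show that error $O(L\Delta\,\bar a\log M/T)$ is achievable, so small average AoI is sufficient for convergence with no residual. Theorem 6 does not use the channel model. It therefore also applies when outages are tied to individual clients.

## VI. Examples

*Constant throughput.* Let $b_t=\beta\ge1$ with $T\beta\ge M$. An interval of length $n$ costs at least $n\min\{1,\beta/\sqrt M\}$. Cutting everywhere or nowhere matches this, so

$$\mathcal C=\Theta\big(T\min\{1,\beta/\sqrt M\}\big).$$

This recovers the minibatch rate of [10]. In particular, $\sqrt M$ uploads per round have the same order of capacity as full participation.

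*The order of rounds matters.* Let $M=n^2$ divide $T$. Put $b_t=M$ when $n$ divides $t$, and $b_t=1$ otherwise. Cutting at the full rounds gives $\mathcal C=O(T/\sqrt n)$. Conversely, an interval of length $\lambda\le2n$ costs at least $\sqrt\lambda\ge\lambda/\sqrt{2n}$. A longer interval has at least $\lambda/(2n)$ full rounds in its interior, so it costs at least $\lambda/2$. Hence $\mathcal C=\Theta(TM^{-1/4})$.

Moving all full rounds to the end reduces the capacity to at most $\gamma(T)+T/n+1=O(TM^{-1/2})$. So no objective of the form $\sum_tu(b_t)$, including throughput, determines the optimal rate.

*Zero AoI regret can be far from optimal.* Let $N=M\le T$, with channel $1$ always Good and the others always Bad. Round robin minimizes AoI, with long-run average $(M+1)/2$. Random matching has long-run average $M$, and hence linear AoI regret.

By Theorem 6, every deterministic scheduler has worst-case error $\Omega(L\Delta M/T)$, whatever the training method. By Theorem 2, random matching achieves $O(L\Delta\sqrt M\log^{3/2}M/T)$. This is the scheduling counterpart of the gap between deterministic and randomized finite-sum optimization [21].

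## VII. Conclusions

The learning capacity (1) determines the optimal rate of smooth non-convex FL on every channel sequence, within a factor $O(\log^{3/2}M)$. Nested aggregation, random matching and multiplicative channel selection approach this rate without CSI, at the prices given in Theorems 3–5. The clients' ages determine the rate of a deterministic scheduler, but minimizing AoI can lose a factor of nearly $\sqrt M$.

We have not closed the logarithmic gaps or shown that the burn-in (4) is optimal. The upper bounds use exact local gradients, and the lower bounds require large dimension.

## Appendix A: Proof of Theorem 1 and Theorem 6(1)

We build a chain of levels. Progress past a level requires coordinates held by different groups of clients, and each interval of the partition is blocked by one level.

**1) The functions.** Fix a smooth nondecreasing $\varphi$ with $\varphi=0$ on $(-\infty,1]$ and $\varphi=1$ on $[2,\infty)$. Define

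$$\sigma(x)=\int_0^x\big(1-\varphi(|u|-1)\big)du,\qquad \sigma_a(x)=a\sigma(x/a),\qquad \omega(x)=\int_x^\infty\varphi(-u)\,du.$$

Then $\sigma(x)=x$ on $[-2,2]$, $|\sigma|\le3$ and $0\le\sigma'\le1$. The function $\omega\ge0$ is nonincreasing, vanishes on $[-1,\infty)$, and has slope $-1$ on $(-\infty,-2]$.

A *level* consists of $g$ coordinates, a number $s\ge1$, and disjoint client groups $G_1,\dots,G_g$ with $|G_l|\ge M/(2gs)$. The clients in $G_l$ *own* coordinate $l$. The *scale* of the level is $\kappa=s\sqrt g$. For $z\in\mathbb R^g$, put

$$\mu(z)=\frac1g\sum_l\varphi(z_l/s),\qquad q(z)=\varphi(4\mu(z)-1),\qquad \beta(z)=\frac s{\sqrt g}\sum_l\omega(z_l/s),$$

$$h_i(z)=3\kappa+\frac1{\sqrt g}\sum_l\big[\sigma_s(z_l)-\sigma_\kappa(z_l)\big]+\sum_l\mathbf 1\{i\in G_l\}\frac{M}{\sqrt g\,|G_l|}\sigma_\kappa(z_l).$$

The gate $q$ equals $0$ if $\mu\le1/2$ and equals $1$ if $\mu\ge3/4$. The average of $h_i$ over the clients is

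$$\bar h(z)=3\kappa+\frac1{\sqrt g}\sum_l\sigma_s(z_l)\in[0,6\kappa].$$

Take a finite sequence of levels with $\kappa_j\le2\kappa_{j-1}$. Write $z=(z_1,z_2,\dots)\in\mathbb R^D$, where $z_j$ now denotes the block of level $j$. With $q_0\equiv1$, define

$$f_i(z)=\sum_j\big[\beta_j(z_j)-q_{j-1}(z_{j-1})\,h_{j,i}(z_j)\big],\qquad f=\frac1M\sum_if_i.$$

Let $W=\sum_j\kappa_j$ and $\lambda=1/(4\max_j\kappa_j)$. Call a coordinate *small* if its absolute value is below $1$.

**Lemma 4.**

- (a) *Each $f_i$ is $C$-smooth and has bounded gradient. Also $f(0)-\inf f\le6W$.*
- (b) *If the last level has $\mu<3/4$, then $\|\nabla f(z)+\lambda z\|\ge1/4$.*
- (c) *Varying a coordinate of level $j$ within $(-1,1)$ changes no gate. It changes $f_i$ only if $i$ owns that coordinate and $q_{j-1}\ne0$.*

*Proof:* (a) A client owns at most one coordinate per level, and $M/(\sqrt g|G_l|)\le2\kappa$. Hence

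$$|h_i|\le15\kappa^2,\qquad\|\nabla h_i\|\le3\kappa,\qquad\|\nabla^2h_i\|\le C.$$

Next, $\|\nabla\mu\|\le C/(s\sqrt g)$ and $\|\nabla^2\mu\|\le C/(s^2g)$. Therefore $\|\nabla q\|\le C/\kappa$ and $\|\nabla^2q\|\le C/\kappa^2$. The Hessian of $q_{j-1}h_{j,i}$ thus has norm at most $C(1+\kappa_j/\kappa_{j-1})^2\le9C$. Also $\|\nabla\beta\|\le1$ and $\|\nabla^2\beta\|\le C$.

Summands of $f_i$ whose indices have the same parity use disjoint blocks, so $f_i$ is $C$-smooth. The same estimates bound its gradient. Finally, $f(0)\le0$ and $f\ge-6W$.

(b) Take the first level $j$ with $\mu_j<3/4$, and write $g,s$ for its parameters. Then $q_{j-1}=1$, and more than $g/4$ of its coordinates satisfy $z_{j,l}<2s$. For each of these,

$$\partial_{j,l}f=\frac{\omega'(z_{j,l}/s)-\sigma'(z_{j,l}/s)}{\sqrt g}-\bar h_{j+1}\,\partial_lq_j\le-\frac1{\sqrt g}.$$

The term $\bar h_{j+1}\partial_lq_j$ is nonnegative, and is absent at the last level. Moreover $\lambda z_{j,l}\le2s\lambda\le1/(2\sqrt g)$. So more than $g/4$ entries of $\nabla f+\lambda z$ are at most $-1/(2\sqrt g)$.

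(c) For $|x|<1$ we have $\varphi(x/s)=\omega(x/s)=0$ and $\sigma_s(x)=\sigma_\kappa(x)$. Only the owner's term in $h_i$ remains. ∎

**2) Choosing the levels.** Each interval of a partition receives one *blocking level*.

*Type I, for Theorem 1.* Start with a partition attaining (1). Inside each interval, add a cut whenever the sum of $b_t$ since the previous cut reaches $\lfloor M/2\rfloor\ge M/3$. An original interval with interior count $B$ receives at most $3B/M$ new cuts.

Each resulting interval has interior count $B'\le\lfloor M/2\rfloor-1$. Give it the level with $g=2(1+B')\le M$, $s=1$, and groups of size $\lfloor M/g\rfloor$. The scales arising from one original interval sum to at most $\sqrt{2(1+B)}+(3B/M)\sqrt M\le3\gamma(B)$.

*Type II, for Theorem 6.* Take a partition attaining $\mathcal D(S)$. Give interval $k$ the level with $g=1$, $G_1=\mathcal Z(t_{k-1},t_k)$ and $s=M/|G_1|$. These scales sum to $\mathcal D(S)$.

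In both cases, treat round $0$ as an extra interval, with $t_{-1}=-1$ and a type I level with $g=2$.

Before each blocking level of scale $\kappa$, insert a ramp. It consists of levels with $g=2$, groups of size $\lfloor M/2\rfloor$, and $s=1,2,4,\dots$ up to the largest power of two not exceeding $\kappa$. Each ramp is nonempty and has total scale at most $2\sqrt2\kappa$. The full sequence satisfies $\kappa_j\le2\kappa_{j-1}$, and

$$W\le18\,\mathcal C(b)\ \text{ for type I},\qquad W\le10\,\mathcal D(S)\ \text{ for type II}.\tag{5}$$

**3) Available coordinates.** Let $j_k$ be the index of the blocking level of interval $k$. For $t_{k-1}<t\le t_k$, let $\mathcal K_t$ consist of

- all coordinates of levels before $j_k$, and
- the coordinates of level $j_k$ owned by clients heard in rounds strictly between $t_{k-1}$ and $t$.

Let $\mathcal K_{t,i}$ be $\mathcal K_t$ together with client $i$'s own coordinate at level $j_k$, if it has one. If that level is of type II and $i$ owns its coordinate, also add $i$'s own coordinate at level $j_k+1$, if there is one.

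Both families of sets increase with $t$, and

$$i\in S_t\ \Longrightarrow\ \mathcal K_{t,i}\subseteq\mathcal K_{t+1}.\tag{6}$$

For $t<t_k$ this follows from the definition, since the owners of a type II level are silent. For $t=t_k$ it holds because $j_{k+1}>j_k+1$.

Suppose $i$ owns a coordinate outside $\mathcal K_{t,i}$, at level $j$. Then $j>j_k$, and at most half of level $j-1$ lies in $\mathcal K_{t,i}$. Indeed:

- A type I level $j_k$ has at most $B'+1=g/2$ coordinates in this set.
- A type II level $j_k$ has none unless $i$ owns it, in which case $j>j_k+1$.
- Any later level has none, or one of its two.

Hence $q_{j-1}=0$ when all coordinates outside $\mathcal K_{t,i}$ are small. Writing $\Pi_{t,i}$ for the map that zeroes those coordinates, Lemma 4(c) gives

$$f_i(z)=f_i(\Pi_{t,i}z)\quad\text{whenever all coordinates outside }\mathcal K_{t,i}\text{ are small.}\tag{7}$$

Note also that $\mathcal K_{T+1}$ contains at most half of the last level.

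**4) Random rotation.** Let $\Gamma=\max_i\sup\|\nabla f_i\|$ and $\Lambda=(\Gamma+1)/\lambda$. Define $\chi(w)=\sigma_\Lambda(\|w\|)\,w/\|w\|$, with $\chi(0)=0$. This map is the identity on $\|w\|\le2\Lambda$ and has norm at most $3\Lambda$. Its Jacobian has norm at most $1$ and is $(C/\Lambda)$-Lipschitz, independently of the dimension.

For a $d\times D$ matrix $U$ with orthonormal columns, put

$$\hat f_i(w)=f_i(U^\top\chi(w))+\frac\lambda2\|w\|^2,\qquad \hat f=\frac1M\sum_i\hat f_i.$$

Since $\Lambda\ge\Gamma$, each $\hat f_i$ is $C_1$-smooth for an absolute constant $C_1$. Also $\hat f(0)-\inf\hat f\le6W$. We claim that

$$\|\nabla\hat f(w)\|\ge\tfrac14\quad\text{if all coordinates of }U^\top\chi(w)\text{ outside }\mathcal K_{T+1}\text{ are small.}\tag{8}$$

If $\|w\|>\Lambda$, the gradient norm is at least $\lambda\Lambda-\Gamma=1$. Otherwise $U^\top\nabla\hat f(w)=\nabla f(z)+\lambda z$ with $z=U^\top w$, and Lemma 4(b) applies.

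Draw $U$ uniformly and fix the protocol's random seeds. Consider an *ideal run*, in which client $i$'s queries in round $t$ are answered from the function

$$f_i(\Pi_{t,i}U^\top\chi(w))+\frac\lambda2\|w\|^2.$$

This function depends only on the columns of $U$ indexed by $\mathcal K_{t,i}$.

By (6) and induction on $t$, the server's state before round $t$ can be computed by adaptively reading exactly the columns in $\mathcal K_t$. Reading the remaining columns of $\mathcal K_{t,i}$ then determines all queries of client $i$ through round $t$. Conditionally on the columns read, each unread column $u$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. So, for each such query $w$,

$$\Pr\big(|\langle u,\chi(w)\rangle|\ge1\big)\le\frac{9\Lambda^2}{d-D}.$$

The same bound holds for the output $\hat w$ and the columns outside $\mathcal K_{T+1}$.

There are at most $(T+1)MQ+1$ points and $D$ columns. For large $d$, none of these events occurs, with probability at least $0.99$. By (7), the ideal and true functions then agree in a neighborhood of every query. The two runs therefore coincide, and (8) applies to $\hat w$. Averaging over the seeds gives a fixed $U$ for which $\|\nabla\hat f(\hat w)\|\ge1/4$ with probability at least $0.99$.

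**5) Scaling.** Apply this argument to the losses $F_i(w)=(La^2/C_1)\hat f_i(w/a)$, where $a^2=C_1\Delta/(6LW)$. Assumptions 1 and 2 hold, and with probability at least $0.99$,

$$\mathcal E\ge\frac{L^2a^2}{16C_1^2}=\frac{L\Delta}{96\,C_1W}.$$

Together with (5), this proves both statements. ∎

## Appendix B: Proof of Lemma 1

Continue the run beyond round $T$ with all channels Good, so that every phase ends in bounded time.

**1) One phase.** Condition on the history at the start of phase $j$, which fixes $\delta_1,\dots,\delta_M$. In each round, the number $n_t$ of accepted uploads is determined before the matching is drawn. The accepted clients then form a uniformly random subset of size $n_t$.

The centered sums of accepted vectors are therefore martingale differences. Sampling without replacement gives each a conditional second moment of at most $n_t\cdot\frac1M\sum_i\|\delta_i\|^2$. Since $\sum_tn_t=r_j^2$, the error $\xi_j=\hat\delta-\frac1M\sum_i\delta_i$ satisfies, conditionally,

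$$\mathbb E\,\xi_j=0,\qquad\mathbb E\|\xi_j\|^2\le\frac1{r_j^2M}\sum_i\|\delta_i\|^2.\tag{9}$$

Within the phase, $\mathbf 1\{i\text{ not yet accepted}\}\exp(\sum n_t/M)$ is a supermartingale, because $(1-v)e^v\le1$. So a phase with $r_j=R$ misses any given client with probability at most $e^{-R^2/M}\le1/e$.

**2) Accumulated error.** Let $e_j=v_j-\nabla F(w_j)$. Then $e_0=0$. We have $e_j=e_{j-r_j}+\xi_j$ if $r_j<R$, and $e_j=\xi_j$ if $r_j=R$.

When $r_j<R$, passing from $j$ to $j-r_j$ deletes the lowest nonzero binary digit. Hence $\xi_l$ occurs in $e_j$ exactly when $l\le j<l+r_l$. By (9) the $\xi_l$ are orthogonal, so for every fixed $n$,

$$\sum_{j=0}^n\mathbb E\|e_j\|^2\le\sum_{l=1}^nr_l\,\mathbb E\|\xi_l\|^2.\tag{10}$$

Put $V=\sum_{j=0}^n\mathbb E\|v_j\|^2$. If $r_l<R$, then (9), smoothness and Cauchy–Schwarz give

$$r_l\,\mathbb E\|\xi_l\|^2\le\frac{L^2}{r_l}\mathbb E\|w_l-w_{l-r_l}\|^2\le L^2\eta^2\sum_{j=l-r_l}^{l-1}\mathbb E\|v_j\|^2.$$

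For each of the $K$ possible values of $r_l$, these windows are disjoint. Such terms contribute at most $KL^2\eta^2V$ to (10).

If $R$ divides $l$, let $\zeta_l=\mathbb E\frac1M\sum_i\|\nabla F_i(w_l)-y_i\|^2$, with the table taken at the start of phase $l$, and let $\zeta_0=0$. The table update zeroes each summand with probability at least $1-1/e$. Therefore

$$\zeta_{l+R}\le\frac2e\,\zeta_l+2L^2\,\mathbb E\|w_{l+R}-w_l\|^2.$$

Since $2/(1-2/e)<8$, summing over the multiples $l\le n$ of $R$ gives $\sum_l\zeta_l\le8L^2\eta^2RV$. By (9), $R\,\mathbb E\|\xi_l\|^2\le\zeta_l/R$. Thus (10) is at most

$$(K+8)L^2\eta^2V=V/2.$$

**3) Descent.** Smoothness and $L\eta\le1/2$ give

$$F(w_{j+1})\le F(w_j)-\frac\eta2\|\nabla F(w_j)\|^2-\frac\eta4\|v_j\|^2+\frac\eta2\|e_j\|^2.$$

Sum over $j\le n$ and take expectations. The last two terms have a nonpositive total. Letting $n\to\infty$,

$$\mathbb E[J\mathcal E]=\mathbb E\sum_{j<J}\|\nabla F(w_j)\|^2\le\mathbb E\sum_{j\ge0}\|\nabla F(w_j)\|^2\le\frac{2\Delta}\eta.$$

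By Markov's inequality, $J\mathcal E\le25\Delta/\eta$ with probability at least $0.92$. ∎

## Appendix C: Proof of Theorem 5

Let $\ell=\ln(200NT^2)$. Define the following variables, all with values in $[0,m]$:

$$X_t(k)=\sum_{u=1}^m\hat\rho_{t,u}(k),\qquad Y_t=\sum_{u=1}^m\langle p_{t,u},\hat\rho_{t,u}\rangle,\qquad Z_t=\Phi_t(P_{t,m}).$$

**1) Conditional means.** The gain $\rho_{t,u}$ depends only on the picks before $k_{t,u}$, and $\sum_u\rho_{t,u}(k_{t,u})=Z_t$. The set $O_t$ is independent of the picks. Hence

$$\mathbb E_tY_t=\pi\,\mathbb E_tZ_t.$$

The function $\Phi_t$ is monotone and submodular. So $\sum_{k\in A}\rho_{t,u}(k)\ge\Phi_t(A)-Z_t$ for every set $A$, and therefore

$$\sum_{k\in A}\mathbb E_tX_t(k)\ge\pi m\big(\Phi_t(A)-\mathbb E_tZ_t\big).\tag{11}$$

**2) Weights.** Fix a channel $k$ and an interval of rounds $I$. Always $\alpha/N\le p_{t,u}(k)\le1$, and $(1-\alpha)^T\ge1/e$. Take logarithms in the update, use $v\ln2\le\ln(1+v)\le v$ on $[0,1]$, and telescope:

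$$\ln2\sum_{t\in I}\hat\rho_{t,u}(k)\le\sum_{t\in I}\langle p_{t,u},\hat\rho_{t,u}\rangle+\ln(eN/\alpha).$$

Since $\ln(eN/\alpha)\le\ell$, summing over $u$ gives

$$2\sum_{t\in I}X_t(k)\le3\sum_{t\in I}Y_t+3m\ell.\tag{12}$$

**3) Concentration.** Put $\bar Z=\sum_{t\le T}\mathbb E_tZ_t$. Apply Lemma 3 to $X_t(k)$ for every pair $(k,I)$, and to $Y_t$ and $Z_t$ over the whole horizon. This uses at most $NT^2+2\le2NT^2$ inequalities. With probability at least $0.99$ all of them hold. Then (12) and Lemma 2 give

$$\sum_{t\in I}\mathbb E_tX_t(k)\le3\sum_{t\in I}Y_t+5m\ell\quad\text{for all }k,I,\tag{13}$$

$$\sum_{t\le T}Y_t\le2\pi\bar Z+m\ell,\qquad\bar Z\le4\Sigma+N\ell.\tag{14}$$

**4) Comparison with the oracle.** On this event, take any oracle schedule with $\Upsilon$ segments, and let $\Phi^*=\sum_t\Phi_t(A_t^*)$. On each segment, average (13) over the oracle's $M$ channels. Sum over the segments and use (11) and (14):

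$$\frac{\pi m}M(\Phi^*-\bar Z)\le6\pi\bar Z+8m\Upsilon\ell.$$

Since $M\le3m$ and $m/\pi=N$,

$$\Phi^*\le19\bar Z+24N\Upsilon\ell\le76\Sigma+43N\Upsilon\ell.$$

Lemma 2 now yields

$$\mathcal C(b^*)\le231\Sigma+129N\Upsilon\ell.$$

Under (4), this and (3) give $\mathcal C(b^*)\le462(K+1)J$. Substituting into (2) proves the theorem. ∎
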